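# Low-voltage solutions in radial power networks: Location, energy margin and an exact area criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a radial network with a uniform $R/X$ ratio, the high-voltage power flow solution lies at the bottom of a well of the energy function and can be found by convex optimization. We ask how deep this well is. The depth is a classical security margin, but it is set by the low-voltage solutions, which are unstable and can be exponentially many. We prove that it equals the smallest weighted area cut off by a Q–V curve, provided that curves are drawn at every point of every line and not only at the buses. Each curve is the value function of a convex program. We further prove that (i) a solution has $m$ unstable directions exactly when $m$ is the least number of points at which the voltage must be held to make it a high-voltage solution, (ii) the area obeys a Harnack inequality, so that an explicit finite set of curves gives the margin to any relative accuracy, and (iii) a network with $n$ PQ buses can have $(3n-1)/2$ solutions with one unstable direction.

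## I. Introduction

The power flow equations usually have many solutions, and only one is the intended operating point. For radial networks with homogeneous lines, Dvijotham, Mallada and Simpson-Porco [1] showed that a high-voltage solution exists whenever any solution does. They also showed that a fixed-point iteration, a convex relaxation and minimization of an energy function all find it. Related solvability and convexity results appear in [2]–[4].

These results describe the bottom of the energy well. They do not give its depth, which measures how large a disturbance the operating point can absorb. The depth is the critical energy of the closest unstable equilibrium method [5] and the voltage security measure of DeMarco and Overbye [6]. It is attained at a *type-1* solution, one with a single unstable direction, and such solutions lie outside the region where the energy function is convex. Existing methods are of three kinds:

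1. Local searches, typically started from one guess per bus [7], [8], are fast. They can miss the decisive solution and so overstate the margin.
2. Homotopy methods [9] find all solutions, at exponential cost.
3. Convex certificates give lower bounds. A recent one [10], for fixed voltage magnitudes, minimizes the energy over the faces where a line angle reaches $\pi/2$.

We show that the convex relaxation of [1] determines the depth exactly. Hold the squared voltage at a point $x$ at the value $t$, and let $Q_x(t)$ be the least reactive injection at $x$ that makes the relaxation feasible. Then the depth is

$$
\Delta=\min_x\int_0^\infty \max\{-Q_x(t),0\}\,\frac{dt}{2t},
$$

where $x$ ranges over the buses *and the interior points of the lines*.

Overbye, Dobson and DeMarco [11] observed that the energy difference between two solutions on a common Q–V curve is an area of this kind. What is new here, to the best of our knowledge, is that these curves reach every type-1 solution, and that a curve which stops before reaching a solution never understates the margin.

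### A. Assumptions made and contributions of the paper

We assume the following.

(i) *Network model:* the network is balanced and radial, and its lines are series impedances with a common $R/X$ ratio, as in [1].

(ii) *Bus model:* all buses except the substation are PQ buses, with injections of either sign. If the lines are lossless, any number of PV buses is also allowed.

(iii) *No idle line:* the flow variables $s_{ik}$ of Section II are nonzero. This excludes finitely many hyperplanes of injections.

(iv) *Operation short of collapse:* some solution has a positive definite energy Hessian. Without PV buses, this holds in the interior of the feasible set [1].

No bound is placed on angles or voltage magnitudes. Our contributions are:

(i) *Location:* every solution becomes a high-voltage solution once the voltage is held at as many points as it has unstable directions (Theorem IV.1).

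(ii) *Exact margin:* three definitions of the margin, through solutions, escape paths and areas, agree (Theorem IV.2).

(iii) *Computation:* $O(n/\varepsilon)$ curves, up to a factor logarithmic in the data, bracket the margin within a factor $e^{\varepsilon}$ (Theorem IV.3).

(iv) *Need for interior points:* the curves at the buses can miss every low-voltage solution, and type-1 solutions can outnumber the PQ buses (Theorem IV.4).

Several tools are adaptations of known ones. The linear fact behind Theorem IV.1 is a form of Sturm theory on metric trees [12], [13]. Lemma A.2 is the usual comparison argument for convex nonlinearities [14], and Lemma A.3 follows [1]. Lemma A.6 is a mountain-pass index bound in the spirit of [15]. The elimination of the phase in (6) is familiar from superconducting wires [16].

Section II sets up the equations and Section III defines the three margins. Section IV contains the main results, and Section V concludes. Supporting lemmas are proved in the Appendix.

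## II. AC power flow equations

We use the following notation:

- $\mathbf j$: the imaginary unit.
- $a_+$: $\max\{a,0\}$.
- $\delta_x$: the unit point mass at $x$.
- Index of a quadratic form: the largest dimension of a subspace on which it is negative definite.

The network is a tree with buses $\mathcal V=\{0,\dots,n\}$ and lines $\mathcal E$, oriented away from the substation $0$. Bus $i$ has voltage $V_i=\sqrt{v_i}\,e^{\mathbf j\theta_i}$ with $v_i>0$, and $V_0=1$. The set $\mathcal R$ of *regulated* buses consists of the substation and the PV buses; $v_i$ is prescribed on $\mathcal R$.

Let the admittances be $(\kappa-\mathbf j)B_{ik}$ with $B_{ik}>0$. Following [1], we replace $(p,q,B)$ by $(p-\kappa q,\ q+\kappa p,\ (1+\kappa^2)B)$, which gives the equations of a lossless network. The words "active" and "reactive" refer to the new variables.

Put $\phi_{ik}=\theta_i-\theta_k$, $c_{ik}+\mathbf j s_{ik}=V_i\overline{V_k}$ and $\mathbf B_i=\sum_{k\sim i}B_{ik}$. On a tree, the active injections determine the flows $f_{ik}=B_{ik}s_{ik}$. The remaining equations, in the unknowns $(v,c)$, are

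$$
\mathbf B_iv_i-\sum_{k\sim i}B_{ik}c_{ik}=q_i\qquad (i\notin\mathcal R),\tag{1a}
$$

$$
c_{ik}^2+s_{ik}^2=v_iv_k\qquad ((i,k)\in\mathcal E).\tag{1b}
$$

A *state* is a real vector $z=((\log v_i)_{i\notin\mathcal R},\phi)$. The energy function is

$$
E(z)=\sum_{(i,k)\in\mathcal E}\Big[\frac{B_{ik}}2\big(v_i+v_k-2\sqrt{v_iv_k}\cos\phi_{ik}\big)-f_{ik}\phi_{ik}\Big]-\frac12\sum_{i\notin\mathcal R}q_i\log v_i .\tag{2}
$$

We identify solutions of (1) with the stationary points of $E$ that have all $|\phi_{ik}|<\pi$. The *type* of a solution is the index of $\nabla^2E$ there.

Let $z^\star$ be the solution in assumption (iv), with squared voltages $v^\star$ and energy $E^\star$. By Lemmas A.1 and A.2 it is the high-voltage solution. All other solutions are called *low-voltage*.

**Voltage profiles.** Regard each line as a segment $[0,\ell]$ of length $\ell=1/B_{ik}$, and let $T$ be the resulting metric tree. Write $f$ for the function equal to $f_{ik}$ on line $(i,k)$. The phasor of a solution is linear along each line, so its squared magnitude is

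$$
v(x)=(1-\xi)^2v_i+2\xi(1-\xi)c_{ik}+\xi^2v_k,\qquad \xi=x/\ell. \tag{3}
$$

This is positive because $s_{ik}\ne0$. Inserting a bus with zero injection inside a line changes neither the solutions nor the nonsingularity of their Jacobians, since the new phasor is a linear function of its two neighbours. We call the resulting network a *subdivision*.

A *profile* is any positive, continuous, piecewise quadratic function on $T$ with the prescribed values on $\mathcal R$. Let $\partial v(x)$ be the sum of the derivatives of $v$ in all directions leaving $x$, and set $q_x=0$ if $x$ is not a bus. The extra reactive injection needed to sustain a profile is the signed measure

$$
M[v]=\Big(\frac{v'^2/4+f^2}{v}-\frac{v''}2\Big)dx-\sum_{x\notin\mathcal R}\Big(\frac12\partial v(x)+q_x\Big)\delta_x. \tag{4}
$$

For a profile of the form (3), the density in (4) is $B_{ik}^2(c_{ik}^2+s_{ik}^2-v_iv_k)/v$, and the mass at bus $i$ is the left side of (1a) minus $q_i$. Solutions are therefore the profiles with $M[v]=0$.

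The map $M$ is convex. Indeed, with $M'$ its derivative, direct expansion gives

$$
M[w]-M[v]-M'[v](w-v)=w\Big[\frac14\Big(\frac{w'}w-\frac{v'}v\Big)^2+f^2\Big(\frac1w-\frac1v\Big)^2\Big]dx. \tag{5}
$$

The energy of a profile is

$$
F(v)=\frac12\int_T\frac{v'^2/4-f^2}{v}\,dx-\frac12\sum_{i\notin\mathcal R}q_i\log v_i. \tag{6}
$$

Its second variation along $ve^{\tau a}$ is $H_v(a,a)$, where for Lipschitz functions $a,b$

$$
H_v(a,b)=\frac14\int_T\Big[va'b'+v'(a'b+ab')+\frac{v'^2/2-2f^2}{v}\,ab\Big]dx.
$$

Let $h$ be continuous and piecewise quadratic, and let $h$ and $b$ vanish on $\mathcal R$. Integration by parts gives

$$
F'(v)h=\int\frac{h}{2v}\,dM[v],\qquad H_v(h/v,b)=\frac12\int b\,d\big(M'[v]h\big). \tag{7}
$$

**Holding the voltage.** Let $D\subset T$ be a finite set containing $\mathcal R$. A *$D$-solution* is a profile with $M[v]=0$ outside $D$. Equivalently, it solves (1) when the points of $D$ are made regulated buses. A $D$-solution $v$ is

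- *highest* if $v\ge w$ on $T$ for every $D$-solution $w$ that agrees with $v$ on $D$;
- *$D$-stable* if $H_v(a,a)\ge0$ for every Lipschitz $a$ that vanishes on $D$.

Lemma A.3 shows that these two properties are equivalent.

## III. Measuring the energy margin

We describe three ways of measuring the depth of the well around $z^\star$.

### A. Low-voltage solution approach

The first compares the operating point with all other solutions, as in [6].

**Definition III.1.** $\Delta_{\rm sol}$ is the infimum of $E(z)-E^\star$ over all low-voltage solutions $z$.

### B. Escape path approach

The second is the energy needed to leave the well. Under any continuous dynamics along which $E$ does not increase, a trajectory that starts in the well with less excess energy stays there.

**Definition III.2.** An *escape path* is a continuous path of states from $z^\star$ to a state with $E<E^\star$. $\Delta_{\rm esc}$ is the infimum, over escape paths, of the maximum of $E-E^\star$ along the path.

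### C. Q–V curve approach

The third uses only the convex relaxation of [1]. On the convex set where $v>0$ and $v_iv_k\ge s_{ik}^2$ for all lines, define the convex functions

$$
G_i(v)=\mathbf B_iv_i-\sum_{k\sim i}B_{ik}\sqrt{v_iv_k-s_{ik}^2}-q_i .
$$

Given $x\in T\setminus\mathcal R$, insert a bus at $x$ if there is none, and set

$$
Q_x(t)=\min\big\{G_x(v):\ v_x=t,\ \ G_i(v)\le0\ \text{ for all } i\notin\mathcal R\cup\{x\}\big\}, \tag{8}
$$

with $Q_x(t)=+\infty$ if the program is infeasible. This is the high-voltage branch of the usual Q–V curve. It ends when some part of the network collapses, which may happen before it returns to zero.

**Definition III.3.** The *area* at $x$ is

$$
A(x)=\int_0^\infty\big(-Q_x(t)\big)_+\frac{dt}{2t},
$$

and $\Delta_{\rm area}=\inf_{x\in T\setminus\mathcal R}A(x)$.

Write $v^{x,t}$ for the highest $(\mathcal R\cup\{x\})$-solution with value $t$ at $x$. Lemma A.4 shows that $M[v^{x,t}]=Q_x(t)\delta_x$ and that $\{Q_x\le0\}$ is an interval $[t_x,v^\star(x)]$. If $Q_x(t_x)=0$, then $v^{x,t_x}$ is a low-voltage solution, and we say that it is *located at* $x$. At most one solution is located at each point.

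## IV. Theoretical results on low-voltage solutions and the energy margin

We first determine which solutions the Q–V curves reach.

**Theorem IV.1 (Location of Solutions).** *The type of a solution $v$ is the least size of a set $X\subset T$ such that $v$ is a highest $(\mathcal R\cup X)$-solution. In particular, $v^\star$ is the only solution of type $0$, and a solution has type $1$ if and only if it is located at some point of $T$.*

*Proof.* Let $v$ have type $m$. By Lemma A.1, $H_v$ has index $m$ on the functions that vanish on $\mathcal R$. By Lemma A.3, we must find the least size of $X$ such that $H_v\ge0$ on the functions that vanish on $\mathcal R\cup X$. Vanishing on $X$ imposes at most $|X|$ linear conditions, so $|X|\ge m$.

For the converse, call a closed connected subset of $T$ *negative* if it contains the support of some $a$ that vanishes on $\mathcal R$ and has $H_v(a,a)<0$. Functions with disjoint supports are $H_v$-orthogonal. Hence there are no $m+1$ pairwise disjoint negative sets.

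It follows that any finite family of negative sets can be met by $m$ points. To see this, call the point of a set nearest to the substation its *top*, and choose the member whose top is farthest from the substation. Every member that meets the chosen one contains this top. Select the top, discard those members, and repeat. The chosen members are pairwise disjoint, so there are at most $m$ steps.

By compactness of $T^m$, a single set $X$ with $|X|\le m$ meets every negative set.

Suppose that $a$ vanishes on $\mathcal R\cup X$ and $H_v(a,a)<0$. For small $\epsilon>0$ the same is true of $\operatorname{sgn}(a)(|a|-\epsilon)_+$, which vanishes near $X$. The restriction of this function to some component of $T\setminus X$ still has $H_v<0$. Its support lies in a closed connected subset of that component. This is a negative set that misses $X$, a contradiction.

A solution of type $0$ is thus a highest $\mathcal R$-solution, so it equals $v^\star$. A solution has type $1$ exactly when it equals some $v^{x,t}\ne v^\star$. In that case $Q_x(t)=0$, and Lemma A.4 forces $t=t_x$. ∎

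Our main result follows.

**Theorem IV.2 (Equivalent Energy Margins).** *We have*

$$
\Delta_{\rm sol}=\Delta_{\rm esc}=\Delta_{\rm area}=:\Delta\in(0,\infty).
$$

*There is a type-1 solution with energy $E^\star+\Delta$, and $A(x)=\Delta$ at every point where it is located.*

*Proof.* By Lemma A.1, a path of profiles gives a path of states on which $E\le F$, with equality at solutions. We may therefore build escape paths from profiles.

*a) Every low-voltage solution gives an escape path.* Let $v$ be such a solution and put $h=v^\star-v\ge0$. By convexity, $M[v^\star-\tau h]\le0$ for $0\le\tau\le1$. By (7), $F$ is nondecreasing along this segment from $v^\star$ to $v$.

By (5), $M'[v]h\le M[v^\star]-M[v]=0$. Lemma A.5 then shows that $F$ decreases to $-\infty$ when the segment is continued past $v$. Hence $\Delta_{\rm esc}\le F(v)-E^\star$, and so $\Delta_{\rm esc}\le\Delta_{\rm sol}$.

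*b) Every Q–V curve gives an escape path.* Fix $x$, put $D=\mathcal R\cup\{x\}$, and follow $v^{x,t}$ as $t$ decreases from $v^\star(x)$ to $t_x$. By Lemma A.4, $F$ increases from $E^\star$ to $E^\star+A(x)$. Let $w=v^{x,t_x}$. If $Q_x(t_x)=0$, then $w$ is a low-voltage solution and we continue as in a).

Otherwise $Q_x(t_x)<0$, so $t_x$ is the smallest $t$ for which (8) is feasible. Consider the square system (1) with the points of $D$ regulated. Its Jacobian at $w$ is singular. If it were not, the implicit function theorem would give $D$-solutions with $t<t_x$, and these are feasible for (8).

Through (3), a null vector of the Jacobian gives a function $h\not\equiv0$ that vanishes on $D$ and satisfies $M'[w]h=0$ outside $D$. Changing its sign if necessary, we may assume $h_+\not\equiv0$. Lemma A.5 applies to $w$ and $h_+$, and continues the path with $F$ decreasing to $-\infty$.

In both cases $\Delta_{\rm esc}\le A(x)$. Hence $\Delta_{\rm esc}\le\Delta_{\rm area}<\infty$.

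*c) The bounds are attained.* By Lemma A.6, $\Delta_{\rm esc}>0$ and there is a solution $v$ of type at most $1$ with energy $E^\star+\Delta_{\rm esc}$. This gives $\Delta_{\rm sol}\le\Delta_{\rm esc}$. By Theorem IV.1, $v$ has type $1$ and is located at some point $x$. At any such point, Lemma A.4 gives $A(x)=F(v)-E^\star=\Delta_{\rm esc}$. ∎

Theorem IV.2 extends the equal-area criterion. Consider one line with $B=1$ between two buses regulated at unit voltage, with $s=\sin\phi^\star$ and $0<\phi^\star<\pi/2$. The curve at the midpoint is $Q(t)=4t-4\sqrt{t-s^2/4}$. Its area is $2\cos\phi^\star-(\pi-2\phi^\star)\sin\phi^\star$, the classical critical energy.

The theorem also shows that $\Delta$ is nondecreasing in each $q_i$ and nonincreasing in each $|s_{ik}|$, because $-Q_x(t)$ has these properties by (8).

We next reduce the minimum over $T$ to finitely many points. Fix a line $(i,k)$, with coordinate $x\in[0,\ell]$ measured from $i$. Define

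$$
\omega_i(d)=\begin{cases}1+\beta_id,& i\notin\mathcal R,\\ d,& i\in\mathcal R,\end{cases}\qquad \beta_i=\mathbf B_i-B_{ik}+(q_i)_+\frac{v_k^\star}{s_{ik}^2},
$$

and define $\omega_k$ and $\beta_k$ symmetrically. Put

$$
\sigma(x)=\log\frac{\omega_i(x)}{\omega_k(\ell-x)},\qquad x^\circ=\frac{\ell\sqrt{v_i^\star}}{\sqrt{v_i^\star}+\sqrt{v_k^\star}}.
$$

The *core* of the line is obtained by deleting $[0,x^\circ)$ if $i\in\mathcal R$ and $(x^\circ,\ell]$ if $k\in\mathcal R$. Let $\Lambda_{ik}$ be the increase of $\sigma$ across the core. An end $i$ contributes at most $\log(1+\beta_i/B_{ik})$ to $\Lambda_{ik}$ if it is a PQ bus, and at most $\log(1+\sqrt{v_k^\star/v_i^\star})$ if it is regulated.

**Theorem IV.3 (Properties of the Area).** *The following statements hold.*

*(i) **Harnack inequality:** if $x,y\notin\mathcal R$ lie on the same line, endpoints included, then*

$$
|\log A(x)-\log A(y)|\le|\sigma(x)-\sigma(y)|.
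$$

*(ii) **Finite sampling:** let $\varepsilon>0$, and let $X$ consist of an $\varepsilon$-net of each core in the coordinate $\sigma$. At most $n+\frac1{2\varepsilon}\sum_{(i,k)}\Lambda_{ik}$ points are needed, and*

$$
e^{-\varepsilon}\min_{x\in X}A(x)\le\Delta\le\min_{x\in X}A(x).
$$

*(iii) **Pure loads:** if $\mathcal R=\{0\}$ and $q\le0$, then $\Delta\le\min_{i\ne0}A(i)\le\Gamma\Delta$. Here $\Gamma$ is the largest value of $\sqrt{\mathbf B_i\mathbf B_k}/B_{ik}$ over lines joining two PQ buses, or $1$ if there is no such line. For a path of identical lines, $\Gamma\le2$.*

*Proof.* **(i):** The orientation of the line plays no role, so it suffices to show for $x<y$ that

$$
A(y)\le\frac{\omega_i(y)}{\omega_i(x)}\cdot\frac{\omega_k(\ell-x)}{\omega_k(\ell-y)}\,A(x). \tag{9}
$$

Put $I_x(\rho)=-Q_x(\rho^2)/\rho$, so that $A(x)=\int (I_x)_+\,d\rho$. We compare the two integrals point by point.

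*Preliminary estimates.* For a profile $u$, write $J_u(\zeta)=-M[u](\{\zeta\})/\sqrt{u(\zeta)}$. For two profiles $u,w$ and $\psi=\sqrt u-\sqrt w$, (4) gives

$$
\partial\psi(\zeta)=\frac{q_\zeta\,\psi(\zeta)}{\sqrt{u(\zeta)w(\zeta)}}+J_u(\zeta)-J_w(\zeta)\qquad(\zeta\notin\mathcal R). \tag{10}
$$

Call a profile *admissible* if it equals $v^{\zeta,t}$ with $\zeta$ on our line and $Q_\zeta(t)\le0$. An admissible $w$ satisfies $w\le v^\star$. It also satisfies $w_iw_k\ge s_{ik}^2$, because Lemma A.3 with $D=\mathcal V$ gives a $\mathcal V$-solution with the same bus values. Hence $w_i\ge s_{ik}^2/v_k^\star$.

Let $u\ge w$ be admissible. Away from buses and held points, $(\sqrt u)''=f^2u^{-3/2}$, and likewise for $w$. So $\psi$ is concave there. On any other line $(i,j)$ at bus $i$, $\psi$ is concave and nonnegative, so its derivative leaving $i$ is at least $-B_{ij}\psi(i)$. At a PQ end of our line, (10) therefore gives

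$$
\psi'(0^+)\le\beta_i\psi(0)+J_u(i)-J_w(i),\qquad -\psi'(\ell^-)\le\beta_k\psi(\ell)+J_u(k)-J_w(k). \tag{11}
$$

At a regulated end, $\psi=0$.

*Comparing voltages.* Take admissible profiles $w=v^{y,t}$ and $u=v^{y,t'}$ with $t<t'$. The Wronskian $\psi'\omega_i-\psi\omega_i'$ is nonpositive at $0$, by (11) or because $\psi(0)=0$. By concavity it is nonincreasing on $(0,y)$. Hence $\psi(x)/\omega_i(x)\ge\psi(y)/\omega_i(y)$.

Thus the continuous map $\chi(\rho)=\sqrt{v^{y,\rho^2}(x)}$ is increasing on $\{I_y\ge0\}$, with difference quotients at least $\omega_i(x)/\omega_i(y)$.

*Comparing currents.* Take an admissible $w=v^{y,\rho^2}$. Since $M[w]\le0$, the profile $u=v^{x,w(x)}$ exists by Lemma A.3, and $u\ge w$ by Lemma A.2.

Now $\psi\ge0$ and $\psi(x)=0$, so all derivatives of $\psi$ leaving $x$ are nonnegative. By (10) their sum is $I_x(\chi(\rho))$. Hence $u$ is admissible and $\psi'(x^+)\le I_x(\chi(\rho))$.

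Let $\omega(\zeta)=\omega_k(\ell-\zeta)$ and $\Omega=\psi'\omega-\psi\omega'$. Then $\Omega(x^+)\le I_x(\chi(\rho))\,\omega(x)$, and $\Omega$ is nonincreasing wherever $\psi$ is smooth. There are two cases.

- If $y<\ell$, then $\Omega$ drops by $I_y(\rho)\omega(y)$ at $y$. Also $\Omega(\ell^-)\ge0$, by (11) or because $\psi(\ell)=0$.
- If $y=\ell$, then (11) gives $\Omega(\ell^-)\ge I_y(\rho)=I_y(\rho)\omega(y)$.

In both cases

$$
I_y(\rho)\,\omega(y)\le I_x(\chi(\rho))\,\omega(x).
$$

Integrating over $\{I_y\ge0\}$ and changing variables by $\chi$ gives (9).

**(ii):** By (i), it suffices to show that $A$ attains its minimum on a core. Let $v$ be the solution in Theorem IV.2. Suppose it is located at $x\in(0,x^\circ)$ on a line with $i\in\mathcal R$; the other end is treated in the same way. We show that $v$ is also located at $x^\circ$.

With $\xi=x^\circ/\ell$, the $c$-variable of the segment $[0,x^\circ]$ is

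$$
(1-\xi)v_i+\xi c_{ik}\ \ge\ (1-\xi)v_i-\xi\sqrt{v_iv_k^\star}=0 .
$$

A single line with both ends regulated has Hessian $Bc$. By Lemma A.1, $H_v\ge0$ on functions supported in $[0,x^\circ]$ and vanishing at both its ends.

Any function that vanishes on $\mathcal R\cup\{x^\circ\}$ is the $H_v$-orthogonal sum of such a function and one that vanishes on $\mathcal R\cup[0,x^\circ]$. The second vanishes at $x$, so $H_v\ge0$ on it too. Hence $v$ is $(\mathcal R\cup\{x^\circ\})$-stable, and so is located at $x^\circ$.

**(iii):** Sum (1a) over the subtree fed by a line $(0,k)$. This gives $B_{0k}(v_k-c_{0k})\le\sum q_j\le0$, so $c_{0k}>0$ in every solution. By the argument in (ii), a solution located inside this line is also located at bus $k$.

On any other line, $\Lambda_{ik}=\log(\mathbf B_i\mathbf B_k/B_{ik}^2)$, and every point is within $\sigma$-distance $\Lambda_{ik}/2$ of an end. Apply (i). ∎

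The last result shows that the interior points of the lines cannot be dropped from Theorems IV.1 and IV.2.

**Theorem IV.4 (Buses Do Not Suffice).** *Each of the following occurs for a network with $\mathcal R=\{0\}$ that satisfies our assumptions.*

*(i) There are two loads and two identical lines, and the only low-voltage solution is located at no bus.*

*(ii) The ratio $\min_{i\ne0}A(i)/\Delta$ exceeds any given number.*

*(iii) For any $d\ge2$ and $n=2^d-1$, there are at least $(3n-1)/2$ solutions of type $1$.*

*Proof.* In (i) and (iii) we first take $s=0$. The voltages are then real, and the Hessian at a solution splits into two blocks:

$$
\mathsf L+\operatorname{diag}(q_i/V_i^2)\ \text{ in the variables } V_i,\qquad \operatorname{diag}(B_{ik}V_iV_k)\ \text{ in the variables }\phi_{ik}. \tag{12}
$$

Here $\mathsf L$ is the Laplacian grounded at bus $0$. Solutions with a nonsingular Hessian persist, with the same type, for small nonzero $s_{ik}$.

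**(i):** Take the path $0$–$1$–$2$ with $B=1$ and $q=(-7/48,-1/72)$. With $V_2=y/12$, the equations reduce to $V_1=(y^2+2)/(12y)$ and

$$
(y-1)(y^3-11y^2+16y-8)=0 .
$$

The cubic has discriminant $-4384$, so it has one real root. This root lies in $(9,10)$, and both blocks of (12) are positive definite there.

At $y=1$ we have $V=(1/4,1/12)$. The second block is positive definite and the first is

$$
\begin{pmatrix}-1/3&-1\\-1&-1\end{pmatrix}.
$$

This solution has type $1$. Holding the voltage at either bus leaves a negative diagonal entry, so it is located at neither.

These strict inequalities persist for small $s$. No further solutions appear, because solutions stay bounded (see Lemma A.3) and their limits as $s\to0$ solve (1), with $v_i\ne0$ since $q_i\neq0$.

**(ii):** Take one line with $B=1$, $q_1=2$ and $0<s<1$. Then $Q_1(t)=t-\sqrt{t-s^2}-2\le-1$ on $[s^2,1]$, so $A(1)\ge\log(1/s)$. As $s\to0$, the two solutions tend to $V_1=2$ and $V_1=-1$. Hence $\Delta\to\frac32+2\log2$.

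**(iii):** Join the substation by one line to the top of a complete binary tree with levels $1,\dots,d$. Call the $(n-1)/2$ buses on levels $m<d$ *hubs*.

- A hub on level $m$ has $q_i=-\epsilon$ and is fed by a line of length $4^m$.
- A leaf has $q_i=4^{-d}/\eta$ and is fed by a line of susceptance $\eta$.

Let $I_i=\sum_{k\sim i}B_{ik}(V_i-V_k)$, and take the hub voltages and leaf currents as unknowns. The equations are $V_iI_i=-\epsilon$ at a hub $i$, and $I_k^2+\eta V_iI_k=4^{-d}$ at a leaf $k$ with parent $i$. At $\eta=\epsilon=0$ they have the following solutions.

*Nominal solution.* All leaf currents equal $2^{-d}$ and all hub currents vanish. The voltage rises by $2^m$ along the line feeding a hub on level $m$, so that hub has voltage $2^{m+1}-1$.

*One solution per line.* Choose a line feeding level $m$, and reverse the currents of all leaves below it. The upward currents in the lines above it decrease but remain nonnegative, so all hubs not below it keep a voltage of at least $1$. Hubs below it have voltage at most $(2^m-1)-2^m<0$.

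*One solution per hub.* Keep the leaf currents positive, and at one hub $i$ impose $V_i=0$ in place of $I_i=0$. By the maximum principle, the other hubs have positive voltage and $I_i<0$.

In each case the Jacobian is block triangular. Its diagonal blocks are nonzero scalars and grounded Laplacians with rescaled rows, so it is nonsingular. All these solutions therefore persist when we fix a small $\eta>0$ and then a sufficiently small $\epsilon>0$. Each leaf voltage has the sign of its current.

For the nominal solution, both blocks of (12) are positive definite. For the solution of a line, the first block is positive definite and the second has exactly one negative entry.

For the solution of hub $i$, we have $V_i=-\epsilon/I_i>0$, so the second block is positive definite. The first block has the negative diagonal entry $\mathbf B_i-I_i^2/\epsilon$, and is positive definite once row and column $i$ are deleted.

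This gives $n+(n-1)/2$ solutions of type $1$, all with nonsingular Hessians. ∎

## V. Conclusions

In a homogeneous radial network, the convex relaxation that finds the high-voltage solution also determines every type-1 solution and the exact energy margin. It must be applied with the voltage held at a point that ranges over the lines as well as the buses. A Harnack inequality reduces the margin, to any relative accuracy, to finitely many one-dimensional integrals of convex value functions.

We have not determined the largest possible number of type-1 solutions; Theorem IV.4 gives only a lower bound. The proofs use the tree structure twice, to fix the active flows and to meet all negative sets with few points. They do not cover meshed networks or unequal $R/X$ ratios.

## Appendix A. Supporting lemmas

**Lemma A.1.** *For a profile $v$, let $z(v)$ be the state with the bus values of $v$ and with $\phi_{ik}=\int_0^\ell (f/v)\,dx$.*

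*(a) $E(z(v))\le F(v)$. If $v$ is a solution, then $z(v)$ is its state and equality holds.*

*(b) If $v$ is a $D$-solution, the index of $H_v$ on functions that vanish on $D$ equals the index of $\nabla^2E$ in the network with $D$ regulated.*

*Proof.* Let $V=\sqrt w\,e^{\mathbf j\theta}$, with $w>0$ and $\theta$ Lipschitz on $T$. Let $z$ be the state given by the bus values of $w$ and $\theta$, and let a hat denote linear interpolation of bus values. Completing the square in two ways in

$$
\int\Big(\frac12|V'|^2+f\theta'\Big)dx-\frac12\sum_{i\notin\mathcal R} q_i\log w_i
$$

gives

$$
F(w)+\frac12\int w\Big(\theta'+\frac fw\Big)^2dx=E(z)+\frac12\int\big|(V-\hat V)'\big|^2dx. \tag{13}
$$

Choosing $\theta'=-f/w$ proves the inequality. For a solution, $V=\hat V$ and $v\theta'=\operatorname{Im}(\overline VV')=-f$, so both integrals vanish. A straight segment avoiding $0$ subtends an angle less than $\pi$, which completes (a).

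For (b), regard the points of $D$ as regulated buses. Apply (13) to $ve^{\tau a}$ and $\theta+\tau b$, and differentiate twice at $\tau=0$. With $U=V(a/2+\mathbf jb)$,

$$
H_v(a,a)+\int v\Big(b'-\frac{fa}{v}\Big)^2dx=\nabla^2E[\dot z,\dot z]+\int\big|(U-\hat U)'\big|^2dx .
$$

Given $a$, choose $b'=fa/v$ with $b=0$ at the substation. Then $\nabla^2E[\dot z,\dot z]\le H_v(a,a)$. Given $\dot z$, choose $U=\hat U$. Then the reverse inequality holds. Both choices are linear, so each maps a negative definite subspace injectively onto a negative definite subspace. ∎

**Lemma A.2.** *Let $v$ be a $D$-stable $D$-solution. Let $w$ be a profile with $M[w]\le0$ outside $D$ and $w\le v$ on $D$. Then $w\le v$ on $T$.*

*Proof.* Put $a=(w-v)/v$, so that $a_+$ vanishes on $D$. By (7) and (5),

$$
0\le H_v(a_+,a_+)=H_v(a,a_+)\le-\frac12\int a_+\,w f^2\Big(\frac1w-\frac1v\Big)^2dx .
$$

Since $f\neq0$ on every line, $a_+\equiv0$. ∎

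**Lemma A.3.** *Fix positive values on $D$ and a subdivision whose buses include $D$. Suppose the constraints $G_i(v)\le0$, $i\notin D$, are feasible. Then the feasible set has a greatest element. With $c_{ik}=\sqrt{v_iv_k-s_{ik}^2}$, this element is a $D$-stable $D$-solution. Consequently, a $D$-solution is highest if and only if it is $D$-stable.*

*Proof.* Since $\sqrt{v_iv_k-s_{ik}^2}\le(v_i+v_k)/2$, feasible points satisfy $\sum_k B_{ik}(v_i-v_k)\le2q_i$ for $i\notin D$. The Laplacian grounded at $D$ has a nonnegative inverse, so they are bounded above. The constraints $v_iv_k\ge s_{ik}^2$ then bound them away from zero. The feasible set is thus compact.

Each $G_i$ is nonincreasing in $v_k$ for $k\ne i$, so the feasible set is closed under componentwise maxima. It therefore has a greatest element $v$.

At each $i\notin D$ we have $G_i(v)=0$, since otherwise $v_i$ could be raised. Also $c_{ik}>0$ on every line at such a bus. Otherwise raising $v_i$ by $\epsilon$ would raise $c_{ik}$ by an amount of order $\sqrt\epsilon$, and feasibility would be preserved.

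The matrix $\mathsf J=(\partial G_i/\partial\log v_k)_{i,k\notin D}$ therefore exists. It is symmetric, with off-diagonal entries $-B_{ik}v_iv_k/(2c_{ik})$ on lines and zero elsewhere. If it had a negative eigenvalue, the Perron–Frobenius theorem would give $u>0$ with $\mathsf Ju<0$ on one irreducible block. Then $ve^{\epsilon u}$ would be feasible for small $\epsilon>0$, contradicting maximality. Hence $\mathsf J\succeq0$.

The angle block of $\nabla^2E$ is $\operatorname{diag}(B_{ik}c_{ik})$. Lines with both ends in $D$ contribute decoupled nonnegative entries. The rest of this block is positive definite, with Schur complement $\mathsf J/2$. So $\nabla^2E\succeq0$, and $v$ is $D$-stable by Lemma A.1.

Finally, a $D$-stable $D$-solution is highest by Lemma A.2. Conversely, every $D$-solution is feasible, so a highest one coincides with the $D$-stable solution just constructed. ∎

**Lemma A.4.** *Let $x\in T\setminus\mathcal R$.*

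*(a) $Q_x$ is finite exactly on a closed half-line in $(0,\infty)$, where it is convex and continuous. On this half-line $v^{x,t}$ exists, is continuous and nondecreasing in $t$, and satisfies $M[v^{x,t}]=Q_x(t)\delta_x$.*

*(b) $\{Q_x\le0\}=[t_x,v^\star(x)]$ with $t_x<v^\star(x)$, and $Q_x<0$ in the interior of this interval.*

*(c) For $t$ in this interval,*

$$
F(v^{x,t})=E^\star-\int_t^{v^\star(x)}Q_x(\tau)\frac{d\tau}{2\tau}.
$$

*Proof.* (a) Raising $t$ preserves feasibility in (8). The bounds in Lemma A.3 are uniform for bounded $t$, so the feasible values of $t$ form a closed half-line that excludes $0$.

The objective is nonincreasing in the other voltages. The minimum is therefore attained at the greatest feasible point, which is $v^{x,t}$. This gives the formula for $M$.

The program is jointly convex in $(v,t)$. Hence $Q_x$ is convex, and the variables $v_i$ and $c_{ik}$ of $v^{x,t}$ are concave and nondecreasing in $t$. They are also continuous at the left endpoint, because their limit there is feasible.

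(b) Since $v^\star$ is $\mathcal R$-stable, $v^{x,v^\star(x)}=v^\star$ and $Q_x(v^\star(x))=0$. The Jacobian at $v^\star$ is nonsingular, so for small $\epsilon>0$ there is a profile $w$ with $M[w]=-\epsilon\delta_x$. Then $Q_x(w(x))\le-\epsilon$, and $w(x)\le v^\star(x)$ by Lemma A.2. The claim follows from convexity of $Q_x$.

(c) Concave functions are locally Lipschitz in the interior of their domain. By (7), $\frac d{dt}F(v^{x,t})=Q_x(t)/(2t)$ almost everywhere. Integrate, using continuity at the endpoint. ∎

**Lemma A.5.** *Let $w$ be a profile. Let $h\ge0$ be continuous, piecewise quadratic, not identically zero, and zero on $\mathcal R$. Suppose that $M[w]=0$ and $M'[w]h\le0$ on $\{h>0\}$. Let $\bar\tau$ be the first $\tau>0$ at which $w_\tau=w-\tau h$ has a zero. Then $F(w_\tau)$ is decreasing on $[0,\bar\tau)$ and tends to $-\infty$.*

*Proof.* By (5), $M[w_\tau]\ge \tau^2f^2h^2w^{-2}w_\tau^{-1}\,dx$ on $\{h>0\}$. So (7) gives

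$$
\frac d{d\tau}F(w_\tau)\le-\frac{\tau^2}2\int\frac{f^2h^3}{w^2w_\tau^2}\,dx .
$$

Let $x_0$ be a zero of $w_{\bar\tau}$. Then $h(x_0)>0$, and $w_\tau(x)\le C(\bar\tau-\tau+\operatorname{dist}(x,x_0))$ for some constant $C$. For $\tau$ near $\bar\tau$, the integral is therefore at least a positive multiple of $1/(\bar\tau-\tau)$. This is not integrable in $\tau$. ∎

**Lemma A.6.** *We have $\Delta_{\rm esc}>0$. If $\Delta_{\rm esc}$ is finite, there is a solution of type at most $1$ with energy $\bar E=E^\star+\Delta_{\rm esc}$.*

*Proof.* Positivity holds because $z^\star$ is a strict local minimum. Let $W$ be the component of $\{E<\bar E\}$ that contains $z^\star$. By the definition of $\Delta_{\rm esc}$, we have $E\ge E^\star$ on $W$.

We first show that $W$ is bounded. Suppose a state in $W$ has $|\phi_{ik}|=\pi$ or $v_iv_k\le s_{ik}^2$ on some line. Move $\phi_{ik}$ indefinitely in the direction of $\operatorname{sgn}f_{ik}$. By (2), $E$ never exceeds its initial value and tends to $-\infty$, which is impossible in $W$.

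Hence $|\phi_{ik}|<\pi$ and $v_iv_k>s_{ik}^2$ throughout $W$. With $\mu=\max_iv_i$, this gives $|\log v_i|\le C+\log\mu$. It follows that

$$
E\ge C^{-1}(\sqrt\mu-1)^2-C(1+\log\mu)
$$

on $W$, for a suitable constant $C$. So $\overline W$ is compact.

Suppose that no point of $\partial W$ is a stationary point of index at most $1$. We claim that each $z\in\partial W$ has an open neighbourhood $N$ such that $N\cap\{E<\bar E\}$ is connected and dense in $N\cap\{E\le\bar E\}$.

If $z$ is not stationary, use $E$ as a local coordinate. Otherwise the index is at least $2$, and the Morse lemma with parameters gives local coordinates $(\alpha,\gamma)$, with $\alpha\in\mathbb R^2$, in which

$$
E=\bar E-|\alpha|^2+g(\gamma),\qquad g(0)=0 .
$$

Take $N=\{|\alpha|<r\}\times\{|\gamma|<r'\}$, with $r'$ so small that $g<r^2/4$. Moving $\alpha$ radially outward strictly lowers $E$. It leads into the connected set $N\cap\{|\alpha|>r/2\}$, on which $E<\bar E$. This proves the claim.

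Each such $N$ meets $W$, so $N\cap\{E\le\bar E\}\subset\overline W$. By compactness, there is $\epsilon>0$ such that $E>\bar E$ at every point whose distance from $\overline W$ lies in $(0,\epsilon]$.

An escape path ends where $E<E^\star$, so it must cross the set of points at distance exactly $\epsilon$ from $\overline W$. This set is compact, and the minimum of $E$ on it exceeds $\bar E$. That contradicts the definition of $\Delta_{\rm esc}$.

So $\partial W$ contains a stationary point of index at most $1$. Its energy is $\bar E$. Its angles satisfy $|\phi_{ik}|\le\pi$, with strict inequality because $s_{ik}\ne0$. ∎
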